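\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Triangle-Curl Bounds\\ for Direct Preference Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct Preference Optimization (DPO) fits preference log-odds by differences of a scalar score. The main theorem of Wills, Li, Ying and Zhou (2026) bounds the resulting excess logistic risk from above and below in terms of triangle-curl, the mean squared sum of the log-odds around a random triangle of responses. We give a shorter proof of both bounds under the same assumptions and with no loss in the constants. The original argument constructs an orthogonal projection and then computes the norm of its residual. We replace both stages by one chain of equalities, obtained by factoring a difference of squares and rotating the triangle. A separate scalar estimate then removes the boundedness assumption on the scores from the lower bound. It also shows that, for preference probabilities in $[\delta,1-\delta]$, the best constant in that bound has order $\delta/\log(1/\delta)$ as $\delta\to0$.
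\end{abstract}

\section{Introduction}

Language models are often aligned using data that record which of two responses to a prompt was judged better. Direct Preference Optimization (DPO) \citep{rafailov} treats these data as a logistic prediction problem. As in the Bradley--Terry (BT) model \citep{bradley}, each response receives a score, and the predicted log-odds is the difference of the two scores.

Such predictions cancel when added around a triangle of responses, whereas the true log-odds need not. \citet{wills} call the mean square of the true triangle sum the \emph{triangle-curl}. Their main result, Theorem~9 of that paper, shows that triangle-curl governs the part of the excess risk that no increase in model capacity can remove.

Their proof first compares logistic risk with squared error by Taylor's theorem. Most of the work then goes into the squared error (their Lemmas~14 and~15). They show that the averaged score is centered, deduce that its residual has zero conditional mean in each response, prove that this residual is orthogonal to all score differences, and apply the Pythagorean identity. Finally, they expand the squared curl of the residual and show that the cross terms vanish.

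These five steps can be bypassed. The quantity to be computed is a difference of two squares. One of its factors is the curl averaged over the third response, and the other factor adds up to the curl around the triangle. The three edges of the triangle play the same role, so the expected product is one third of the triangle-curl.

\paragraph{Contributions.}
Our main contribution is this argument (Lemma~\ref{lem:identity}). Together with the standard Taylor step, which we retain, it gives a self-contained proof of the full theorem of \citet{wills} (Theorem~\ref{thm:main}). The identity in Lemma~\ref{lem:identity} also follows from their two lemmas, so we claim only its proof. As a supplement, we extend their lower bound to unbounded scores and find its optimal order in that setting (Theorem~\ref{thm:unbounded}). The short proof does not depend on this supplement.

\subsection{Related Works}

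The use of curl to measure inconsistency in rankings comes from the combinatorial Hodge theory of \citet{jiang}. In that language, our symmetrization amounts to identifying the adjoint of the curl operator, although no result of the theory is needed. \citet{balduzzi18} express the cyclic part of an antisymmetric matrix as its curl averaged over the third index, a formula that we also use. \citet{balduzzi19} give the transitive--cyclic decomposition on a compact probability space.

The averaging formula appears earlier in work on pairwise comparison matrices. \citet[Proposition~2]{brunelli} use it to show that the squared least-squares residual is proportional to the mean squared triangle sum; see also \citet{aguaron}. This is Lemma~\ref{lem:identity} for the averaged score and finitely many equally likely responses. The proof of Brunelli et al.\ expands each side into nine terms and compares the totals.

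For logistic risk, \citet[Theorem~4.2]{dong} obtain a lower bound of $1/18$ times a curvature-weighted mean squared triangle sum. Their bound concerns rewards whose differences are pointwise no larger in magnitude than the target log-odds. On a finite comparison graph, \citet[Proposition~7]{xing} shows that the best excess risk is one eighth of the squared norm of the cyclic part, up to a cubic error when the log-odds are small. Neither statement contains the theorem of \citet{wills}, and we know of no earlier proof of that theorem other than the original.

\section{Background and Problem Setup}

We work in the setting of \citet{wills}. A prompt $X$ takes values in $\mathcal X$. Given $X$, two responses $Y,Y'\in\mathcal Y$ are drawn independently from $p(\cdot\mid X)$. The label $A\in\{-1,+1\}$ equals $1$ when $Y$ wins the comparison. Write
\[
\eta(x,y,y'):=\mathbb P(A=1\mid X=x,Y=y,Y'=y'),
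\qquad
f^*:=\log\frac{\eta}{1-\eta},
\]
so that $\eta=\sigma(f^*)$ for $\sigma(t)=(1+e^{-t})^{-1}$. Functions on $\mathcal X\times\mathcal Y\times\mathcal Y$ written without arguments are evaluated at $(X,Y,Y')$.

\paragraph{Logistic risk and score differences.}
For measurable $f:\mathcal X\times\mathcal Y\times\mathcal Y\to\R$, put
\[
\Risk(f):=\E\log\bigl(1+e^{-Af}\bigr),
\qquad
\Risk^*:=\inf_f\Risk(f).
\]
A \emph{score} is a measurable function $s:\mathcal X\times\mathcal Y\to\R$, and its predictor is $\Delta_s(x,y,y'):=s(x,y)-s(x,y')$. DPO minimizes $\Risk(\Delta_s)$ over scores $s=\tau\log(\pi/\pi_{\mathrm{ref}})$, where $\pi$ ranges over a policy class and $\tau>0$ and $\pi_{\mathrm{ref}}$ are fixed. The following standing assumption is Assumption~8 of \citet{wills}.

\begin{assumption}\label{ass}
The function $f^*$ and every score under consideration are square-integrable, and $f^*(x,y',y)=-f^*(x,y,y')$.
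\end{assumption}

\paragraph{Triangle-curl.}
Given $X$, draw $Y_1,Y_2,Y_3$ independently from $p(\cdot\mid X)$, and abbreviate $f(X,Y_i,Y_j)$ to $f_{ij}$. The triangle-curl and the averaged score are
\[
\I(f^*):=\E\bigl[(f^*_{12}+f^*_{23}+f^*_{31})^2\bigr],
\qquad
s^*(x,y):=\int f^*(x,y,u)\,p(du\mid x).
\]
The integral exists almost everywhere, and we set $s^*=0$ elsewhere. Jensen's inequality shows that $s^*$ is square-integrable.

\section{Triangle-Curl Bounds for Score-Difference DPO}

Both bounds rest on one identity, which holds for each score separately. The proofs are collected in Appendix~\ref{app}.

\begin{lemma}\label{lem:identity}
Under Assumption~\ref{ass}, every score $s$ satisfies
\[
\E\bigl[(\Delta_s-f^*)^2-(\Delta_s-\Delta_{s^*})^2\bigr]=\frac13\,\I(f^*).
\]
\end{lemma}

Bounding the curvature of the logistic loss turns the identity into Theorem~9 of \citet{wills}.

\begin{theorem}[Triangle-curl bounds]\label{thm:main}
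Under Assumption~\ref{ass}, every class $\mathcal S$ of scores satisfies
\[
\inf_{s\in\mathcal S}\bigl(\Risk(\Delta_s)-\Risk^*\bigr)
\le
\frac18\inf_{s\in\mathcal S}\E\bigl[(\Delta_s-\Delta_{s^*})^2\bigr]+\frac1{24}\,\I(f^*).
\]
Suppose also that, for some $\delta\in(0,1/2)$ and each $s\in\mathcal S$, both $\sigma(f^*)$ and $\sigma(\Delta_s)$ lie in $(\delta,1-\delta)$ almost surely. Then
\[
\inf_{s\in\mathcal S}\bigl(\Risk(\Delta_s)-\Risk^*\bigr)
\ge\frac{\delta(1-\delta)}6\,\I(f^*)
\ge\frac{\delta^2}6\,\I(f^*).
\]
\end{theorem}

\begin{remark}
Lemma~\ref{lem:identity} also gives the characterization of BT preferences in \citet[Theorem~7]{wills}. If $\I(f^*)=0$, the choice $s=s^*$ shows that $f^*=\Delta_{s^*}$ almost surely. Conversely, any score difference cancels around a triangle. The same reasoning applies to every square-integrable, almost surely antisymmetric function, because the proof of the lemma uses no other property of $f^*$.
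\end{remark}

The ReLU rates and finite-sample bounds of \citet[Theorems~10 and~11]{wills} combine Theorem~\ref{thm:main} with a network approximation theorem and a Rademacher estimate. We leave those deductions unchanged.

\subsection{Unbounded Score Classes}

The hypothesis on $\sigma(\Delta_s)$ leads \citet{wills} to clip their networks before applying the lower bound. The hypothesis cannot simply be dropped from the Taylor step, since logistic loss grows linearly in $\Delta_s$ and squared error grows quadratically. The difference of squares in Lemma~\ref{lem:identity}, however, is \emph{affine} in $\Delta_s$. It can therefore be compared with the loss on the whole real line.

\begin{theorem}[Lower bound for unbounded scores]\label{thm:unbounded}
Let Assumption~\ref{ass} hold, and let $\delta\le\eta\le1-\delta$ almost surely for some $\delta\in(0,1/2)$. Set
\[
K:=\log\frac{1-\delta}{\delta},
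\qquad
\kappa:=\max\Bigl\{\delta^2,\ \frac{\delta(1-\delta)}{1+3K}\Bigr\}.
\]
Then every score $s$ satisfies
\[
\Risk(\Delta_s)-\Risk^*\ge\frac{\kappa}{6}\,\I(f^*).
\]
Conversely, for each $\delta\in(0,1/2)$ there are a preference distribution satisfying these hypotheses and a score $s$ such that $\I(f^*)>0$ and $\Risk(\Delta_s)-\Risk^*\le(\delta/K)\,\I(f^*)$.
\end{theorem}

In particular, the floor $\delta^2\I(f^*)/6$ holds for unclipped ReLU networks on a bounded domain, with $\delta$ determined by the preferences alone. The two parts of the theorem show that the best constant valid for all scores has order $\delta/\log(1/\delta)$ as $\delta\to0$.

\section{Conclusion}

The triangle-curl bounds for DPO follow from one cyclic relabeling, one conditional expectation and Taylor's theorem. Keeping the difference of squares intact shortens the proof and also frees the lower bound from any uniform bound on the scores. The averaging step relies on conditionally independent responses, and we have not addressed other ways of sampling pairs. The exact best constant in Theorem~\ref{thm:unbounded} is also left open.

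\begin{thebibliography}{99}

\bibitem[Aguar\'on et~al.(2020)]{aguaron}
J.~Aguar\'on, M.~T. Escobar, J.~M. Moreno-Jim\'enez, and A.~Tur\'on.
The triads geometric consistency index in AHP-pairwise comparison matrices.
\emph{Mathematics}, 8(6):926, 2020.

\bibitem[Bach(2010)]{bach}
F.~Bach.
Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem[Balduzzi et~al.(2018)]{balduzzi18}
D.~Balduzzi, K.~Tuyls, J.~Perolat, and T.~Graepel.
Re-evaluating evaluation.
In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1806.02643.

\bibitem[Balduzzi et~al.(2019)]{balduzzi19}
D.~Balduzzi, M.~Garnelo, Y.~Bachrach, W.~M. Czarnecki, J.~Perolat, M.~Jaderberg, and T.~Graepel.
Open-ended learning in symmetric zero-sum games.
In \emph{International Conference on Machine Learning}, 2019. arXiv:1901.08106.

\bibitem[Bradley and Terry(1952)]{bradley}
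R.~A. Bradley and M.~E. Terry.
Rank analysis of incomplete block designs: I. The method of paired comparisons.
\emph{Biometrika}, 39(3/4):324--345, 1952.

\bibitem[Brunelli et~al.(2013)]{brunelli}
M.~Brunelli, A.~Critch, and M.~Fedrizzi.
A note on the proportionality between some consistency indices in the AHP.
\emph{Applied Mathematics and Computation}, 219, 2013. arXiv:1203.6431.

\bibitem[Dong et~al.(2026)]{dong}
J.~Dong, Y.~Yu, and P.~Poupart.
The representation-rationalizability tradeoff in reward learning.
arXiv:2606.00291, 2026.

\bibitem[Jiang et~al.(2011)]{jiang}
X.~Jiang, L.-H. Lim, Y.~Yao, and Y.~Ye.
Statistical ranking and combinatorial Hodge theory.
\emph{Mathematical Programming}, 127:203--244, 2011.

\bibitem[Rafailov et~al.(2023)]{rafailov}
R.~Rafailov, A.~Sharma, E.~Mitchell, S.~Ermon, C.~D. Manning, and C.~Finn.
Direct preference optimization: Your language model is secretly a reward model.
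In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Wills et~al.(2026)]{wills}
J.~Wills, Y.~Li, Y.~Ying, and D.-X. Zhou.
Statistical learning theory for direct preference optimization.
arXiv:2610.25856, 2026.

\bibitem[Xing(2026)]{xing}
W.~Xing.
Attention-limited reward learning: Information-theoretic limits of human comparisons.
arXiv:2607.04590, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{app}

Sections~\ref{app:identity} and~\ref{app:main} form the complete proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem:identity}}\label{app:identity}

\begin{proof}
The difference of squares in the statement equals $(f^*-\Delta_{s^*})\,h$, where $h:=f^*+\Delta_{s^*}-2\Delta_s$. Put $C:=f^*_{12}+f^*_{23}+f^*_{31}$. Both $h$ and $C$ are square-integrable. Score differences cancel around the triangle, and $f^*_{31}=-f^*_{13}$, so
\[
h_{12}+h_{23}+h_{31}=C,
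\qquad
\E[C\mid X,Y_1,Y_2]=f^*_{12}+s^*(X,Y_2)-s^*(X,Y_1)=(f^*-\Delta_{s^*})_{12}.
\]
A cyclic shift of $(Y_1,Y_2,Y_3)$ changes neither $C$ nor the joint distribution. Therefore
\[
\I(f^*)
=\E\bigl[C\,(h_{12}+h_{23}+h_{31})\bigr]
=3\,\E[C\,h_{12}]
=3\,\E\bigl[(f^*-\Delta_{s^*})\,h\bigr],
\]
where the last step conditions on $(X,Y_1,Y_2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Given $(X,Y,Y')$, a prediction $t$ has expected loss $\log(1+e^t)-\eta t$, with derivative $\sigma(t)-\sigma(f^*)$. Hence, for any predictor $f$,
\begin{equation}\label{eq:risk}
\Risk(f)=\Risk(f^*)+\E D(f^*,f),
\qquad
D(a,b):=\int_a^b\bigl(\sigma(t)-\sigma(a)\bigr)\,dt\ge0,
\end{equation}
and so $\Risk(f^*)=\Risk^*\le\log2$. By Taylor's theorem, $D(a,b)=\frac12\sigma'(\xi)(b-a)^2$ for some $\xi$ between $a$ and $b$. Since $\sigma'=\sigma(1-\sigma)\le1/4$, Lemma~\ref{lem:identity} gives
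\[
\Risk(\Delta_s)-\Risk^*
\le\frac18\,\E\bigl[(\Delta_s-f^*)^2\bigr]
=\frac18\,\E\bigl[(\Delta_s-\Delta_{s^*})^2\bigr]+\frac1{24}\,\I(f^*).
\]
Under the additional hypothesis, $\sigma'\ge\delta(1-\delta)$ between $f^*$ and $\Delta_s$, so the same lemma gives
\[
\Risk(\Delta_s)-\Risk^*
\ge\frac{\delta(1-\delta)}2\,\E\bigl[(\Delta_s-f^*)^2\bigr]
\ge\frac{\delta(1-\delta)}6\,\I(f^*).
\]
Take the infimum over $s\in\mathcal S$ in both displays.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbounded}}

\begin{proof}
Almost surely $|f^*|\le K$, hence $|s^*|\le K$ and $|\Delta_{s^*}|\le2K$. We show that
\begin{equation}\label{eq:affine}
D(a,b)\ge\frac\kappa2\bigl[(b-a)^2-(b-c)^2\bigr]
\qquad\text{for } |a|\le K,\ |c|\le2K,\ b\in\R.
\end{equation}
The lower bound then follows from \eqref{eq:risk} and Lemma~\ref{lem:identity} on setting $(a,b,c)=(f^*,\Delta_s,\Delta_{s^*})$ and taking expectations.

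Negating $a$, $b$ and $c$ preserves both sides of \eqref{eq:affine}, so assume $a\le c$. For $t\in[a,c]$ we have two bounds:
\[
\sigma'(t)=\bigl(e^{t/2}+e^{-t/2}\bigr)^{-2}\ge(e^K+1)^{-2}=\delta^2,
\qquad
\sigma'(t)\ge\delta(1-\delta)\,e^{-(t-a)}.
\]
The first uses $|t|\le2K$. The second uses $\sigma'(a)\ge\delta(1-\delta)$ and $(\log\sigma')'=1-2\sigma\ge-1$, the self-concordance property exploited by \citet{bach}. Integrate each bound from $a$, and note that $1-e^{-r}\ge r/(1+r)\ge r/(1+3K)$ for $0\le r\le3K$. This yields $\sigma(t)-\sigma(a)\ge\kappa(t-a)$ on $[a,c]$. Because $\sigma$ is increasing,
\[
\sigma(t)-\sigma(a)\ge\kappa\bigl[(t-a)-(t-c)_+\bigr]
\qquad\text{for all }t\ge a,
\]
where $r_+:=\max\{r,0\}$. If $b\ge a$, integration over $[a,b]$ gives $D(a,b)\ge\frac\kappa2[(b-a)^2-(b-c)_+^2]$, which implies \eqref{eq:affine}. If $b<a$, the right side of \eqref{eq:affine} is nonpositive and $D(a,b)\ge0$.

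For the converse, take a single prompt and three equally likely responses $1,2,3$. Let $f^*(i,j)=K\sgn(i-j)$ and $s(i)=Ki$, so that $\eta\in\{\delta,1/2,1-\delta\}$. The triangle sum is $\pm K$ on the six triples of distinct responses and zero on the other twenty-one. Thus $\I(f^*)=2K^2/9$. The predictor $\Delta_s$ agrees with $f^*$ except on the pairs $(1,3)$ and $(3,1)$, and hence
\[
\Risk(\Delta_s)-\Risk^*
=\frac29\,D(K,2K)
\le\frac29\,K\bigl(1-\sigma(K)\bigr)
=\frac{\delta}{K}\,\I(f^*).\qedhere
\]
\end{proof}

\end{document}
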